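# Evaluation Budgets: Lower and Upper Bounds for Byzantine-Robust Cooperation via Local Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact local-loss evaluations protect an honest node against a Byzantine majority. We ask how much cooperation a given number of them can buy. Consider a complete graph on $n$ nodes, of which $h$ are honest, where each node has $T$ stochastic gradients and $q$ exact evaluations of its own loss for the entire run. The losses are smooth and convex with quadratic growth, the heterogeneity parameters are $(\delta_1,\delta_2)$, and the dimension is unrestricted. For $2\le h\le n/\log_2 n$, initial gaps at the noise level, and $n,T$ above a constant, we show that the minimax error has order
$$
\frac{\sigma^2}{T}\min\Big\{1,\ \frac{1+n\,e^{-\Theta(q)}}{h}\Big\}+\delta_1^2 .
$$
The constants, including those in the exponent, depend on the condition number $\kappa>1$ and on $\delta_2\in(0,1)$. Thus self-only training is order-optimal until $q$ is of order $\log(n/h)$, and $\Theta(\log n)$ evaluations per node are necessary and sufficient for linear speedup. The upper bound holds for every $h$ without knowledge of $h$, but uses exponential local computation. It relies on sharing evaluations among mutually distrustful nodes. A second lower bound shows that a single evaluator needs $\Omega(h\log(n/h))$ evaluations for linear speedup when $T\ge\log n$.

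## 1 Introduction

The statistical benefit of decentralized learning is linear speedup: $h$ cooperating nodes can divide the effect of gradient noise by $h$. When Byzantine nodes form a majority, they can imitate several consistent honest groups, and messages alone do not identify the real one. An honest node can still test proposals against its own loss. Each exact test takes a pass over its dataset, so the number of tests matters.

### 1.1 Motivation and Related Work

Loss-based screening has been used at a server (Xie et al., 2019) and among peers (Li et al., 2020). Our starting point is the LASA aggregator (Anonymous, 2026), which needs no honest majority and is analyzed with noisy gradients and exact local losses. Under quadratic growth, its error bound has order $\sigma^2/T+\delta_1^2$, apart from initialization and temperature terms. On a complete graph, LASA makes $nT$ evaluations per node. Self-only training has a bound of the same order with no evaluations, and the improvement proved for LASA is conditional on gains along its trajectory.

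Linear speedup is known with other resources. AutoBant (Molodtsov et al., 2026) obtains it for smooth objectives under a Byzantine majority and small relative heterogeneity. Its server minimizes a trusted loss over all convex combinations of the received updates in every round. Zhang et al. (2026) obtain it without a server, given an honest majority and statistically detectable attackers. Semi-verified methods use a trusted sample (Charikar et al., 2017; Liu et al., 2023). The lower bounds of Alistarh et al. (2018), Yin et al. (2018), and Liu et al. (2023) concern sample access, and those of Ruan et al. (2026) concern robust-aggregation methods. They do not account for adaptive exact loss evaluations, whose answers have unlimited precision. This leaves the following question:

*How far can the self-only rate be improved under a Byzantine majority, and how many local-loss evaluations does the improvement cost?*

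### 1.2 Our Contributions

We work on the complete graph under the assumptions of LASA's quadratic growth theorem. We treat $\kappa$ and $\delta_2$ as constants and allow arbitrary dimension.

- We prove a lower bound for every protocol with $q$ evaluations per node, assuming $\kappa>1$, $\delta_2>0$, $n\ge4$, and $2\le h\le n/\log_2 n$ (Theorem 3.1). Below $c\log(n/h)$ evaluations, cooperation gains at most a constant factor. Linear speedup requires $\Omega(\log n)$ evaluations, and no finite budget gains more than a factor of order $h$.
- We match this bound, up to constants in the prefactor and exponent, by Pooled Loss Sketching (Theorem 4.1). For every $h$ and all $T$ above a constant, it attains order $\sigma^2/(hT)+\delta_1^2$ with $\mathcal O(\log n)$ evaluations per node, independently of $T$ and the dimension. The protocol is not computationally efficient.
- We show that sharing is essential (Theorem 3.2). If only one node evaluates its loss and $T\ge\log n$, linear speedup requires $\Omega(h\log(n/h))$ evaluations, even for identical quadratic losses. This also covers servers that screen updates by trusted loss values.

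Several ingredients come from earlier work. The lower bounds use rarely informative gradients (Arjevani et al., 2023), imitation of honest groups as in list decoding (Charikar et al., 2017), and a divergence calculation from adaptive sensing (Arias-Castro et al., 2013). The protocol uses exponential weights (Freund & Schapire, 1997), two-point derivative estimates (Duchi et al., 2015), signs of Gaussian measurements (Plan & Vershynin, 2013), and halving (Littlestone, 1988). Its pooling step is closest to batch list-decodable regression (Das et al., 2023; Diakonikolas et al., 2025). There, the honest batches share one regressor and their number grows with the dimension. Here, each honest node measures a different vector, and the dimension may far exceed the total number of measurements.

**Paper organization.** Section 2 defines evaluation budgets. Section 3 states the lower bounds, and Section 4 presents the protocol. Section 5 discusses limitations. Pseudocode and proofs are in Appendices A–C.

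## 2 Evaluation Budgets for Decentralized Optimization

We consider $n\ge2$ nodes on a complete graph. An unknown set $\mathcal H$ of $h$ nodes, fixed in advance, is honest. Each $i\in\mathcal H$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and an initial model $x_i^0$. It must output an approximate minimizer $\hat x_i$ of
$$
F(x)=\frac1h\sum_{i\in\mathcal H}f_i(x).
$$
Communication is synchronous, and each receiver knows the sender of each message. Byzantine nodes know the instance and the whole past, including the current round's honest messages. They may send different messages to different receivers, but they cannot predict future random draws.

**Definition 1** (Evaluation budget)**.** A randomized protocol has *evaluation budget* $q$ if, in every execution, each honest node $i$ requests at most $T$ stochastic gradients and at most $q$ exact values of $f_i$. Query points may be chosen adaptively. Local computation, message length, and the finite number of rounds are unrestricted.

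Self-only training has budget $0$, and $T$ rounds of LASA have budget $nT$. A protocol for any other graph is also a protocol for the complete graph, so our lower bounds apply to it.

**Notation.** We write $e_i(x)=f_i(x)-\min f_i$ and $\kappa=L/\mu$, with $L,\mu$ defined below. The symbols $c,C$ denote positive constants that depend only on $\kappa$ and $\delta_2$ and may change between occurrences. Logarithms are natural unless a base is shown.

## 3 Lower Bounds under Evaluation Budgets

We adopt the assumptions of Anonymous (2026), with one growth constant and with the freshness of the noise across nodes made explicit.

**Assumption 1** (Stochastic gradients)**.** *Given all earlier draws in the network, a gradient call by node $i$ at $x$ has mean $\nabla f_i(x)$ and mean squared error at most $\sigma^2$, where $\sigma>0$. Simultaneous calls are ordered arbitrarily.*

**Assumption 2** (Smooth convex objectives)**.** *Every honest $f_i$ is convex and $L$-smooth.*

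**Assumption 3** (Relative gradient heterogeneity)**.** *For some $\delta_1\ge0$ and $\delta_2\in[0,1)$, every $i\in\mathcal H$ satisfies $\|\nabla f_i-\nabla F\|^2\le\delta_1^2+\delta_2^2\|\nabla F\|^2$ everywhere.*

**Assumption 4** (Quadratic growth)**.** *Every honest $f_i$ attains its minimum, and $F$ has a unique minimizer $x^\star$, with value $F^\star$. For some $\mu\in(0,L]$ and all $x$,*
$$
e_i(x)\ge\tfrac\mu2\operatorname{dist}^2(x,\arg\min f_i),\qquad F(x)-F^\star\ge\tfrac\mu2\|x-x^\star\|^2 .
$$

Define the minimax error
$$
\mathrm{Err}(q)=\inf\ \sup\ \max_{i\in\mathcal H}\ L\,\mathbb E[F(\hat x_i)-F^\star]. \tag{3.1}
$$
The infimum is over protocols with budget $q$, which may know all parameters, including $h$. The supremum is over dimensions, honest sets of size $h$, Byzantine strategies, and instances satisfying Assumptions 1–4 with $Le_i(x_i^0)\le\sigma^2$. The last condition only keeps initialization terms out of the formulas.

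**Theorem 3.1.** *Fix $\kappa>1$ and $\delta_2\in(0,1)$. For all $n\ge4$, $2\le h\le n/\log_2n$, $T\ge1$, and $q\ge0$,*
$$
\mathrm{Err}(q)\ \ge\ c\left(\frac{\sigma^2}{T}\min\Big\{1,\frac{1+ne^{-Cq}}{h}\Big\}+\delta_1^2\right). \tag{3.2}
$$

The term $ne^{-Cq}$ comes from instances in which the honest neighbors of one node have noiseless access to the global minimizer. The Byzantine nodes imitate about $n/h$ other such groups. Outside a ball around the true minimizer, the node's own loss agrees exactly with a quadratic whose center is slightly displaced. Until an evaluation lands in that ball, it reveals only one linear measurement of the displaced center.

The next result counts evaluations over the whole network.

**Theorem 3.2.** *Let $2\le h<n$ and $T\ge\log n$. Give each node $j$ a fixed budget $q_j$, with $\sum_{j=1}^nq_j\le Q$. For every such protocol, there is an instance admissible in (3.1), with node $1$ honest and all honest losses equal to one isotropic quadratic, for which*
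$$
L\,\mathbb E[F(\hat x_1)-F^\star]\ \ge\ c_0\,\frac{\sigma^2}{T}\min\Big\{1,\frac{\log(n/h)}{Q+1}\Big\}. \tag{3.3}
$$
*Here $c_0>0$ is an absolute constant.*

Taking $q_1=Q$ describes a trusted server with workers that supply stochastic gradients. Its speedup grows at most linearly in $Q$. The next section shows that the speedup grows exponentially in $q$ when every peer has budget $q$.

## 4 PLS: Pooled Loss Sketching

A node would like to use the average of the honest updates, which is one of exponentially many subset averages. It cannot test that many possibilities alone. In PLS, the nodes first send their updates. They then send $\mathcal O(\log n)$ random directional derivatives each, in random order.

Each receiver uses these reports to shrink the family of possible subsets, trying every block of senders as if it were honest. Trying all blocks multiplies the family size by a polynomial in $n$, while each block divides it by a larger polynomial. The family therefore becomes empty, and at some point an honest block discards the true subset. At that moment, an inverse-polynomial fraction of the family fits honest measurements at least as well as the true subset. The receiver does not know when this happens, but a mixture over all moments gives accurate averages inverse-polynomial mass. It can exploit this mixture with $\mathcal O(\log n)$ further evaluations.

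Repeating this step at every accuracy scale would cost another logarithm. To avoid it, each node works at only one randomly chosen scale. Appendix A gives the full protocol.

**Theorem 4.1.** *Suppose that Assumptions 1–4 hold on the complete graph, and let $T\ge C$, $q\ge0$, and $\Delta=\max_{i\in\mathcal H}e_i(x_i^0)$. PLS has budget $q$ and does not use $h$, $\delta_1$, or $\Delta$. For every $1\le h\le n$, every Byzantine strategy, and every $i\in\mathcal H$,*
$$
L\,\mathbb E[F(\hat x_i)-F^\star]\ \le\ C\left(\frac{\sigma^2+L\Delta}{T}\min\Big\{1,\frac{1+ne^{-cq}}{h}\Big\}+\delta_1^2\right). \tag{4.1}
$$
*It uses $\mathcal O(n^3\log n)$ communication rounds and local computation exponential in $n$.*

Smoothness and quadratic growth turn (4.1) into bounds of the same form on $\mathbb E\|\nabla F(\hat x_i)\|^2$ and on model disagreement. Under the hypotheses of both Theorems 3.1 and 4.1, the optimal speedup of the noise term is as follows, up to constant factors.

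| Budget per node | Optimal speedup over self-only training |
|---|---|
| $q\le c\log(n/h)$ | $1$ |
| $q\ge C\log(n/h)$ | $\min\{h,\ e^{\Theta(q)}\}$ |
| $q\ge C\log n$ | $h$ |

## 5 Discussion and Conclusion

On a complete graph, the noise term in LASA's quadratic growth guarantee can be divided by $h$ while its $nT$ evaluations are reduced to $\mathcal O(\log n)$. In the range of Theorem 3.1, neither the resulting error nor the budget needed to reach it can be improved in order, and the floor $\delta_1^2$ remains.

The results concern oracle complexity with exact losses and noisy gradients, and we have not optimized the dependence on $\kappa$ and $\delta_2$. They do not determine the optimal per-node budget when $\delta_2=0$ or $h>n/\log_2n$. Efficient protocols, sparse graphs, and minibatch loss evaluations also remain open.

## A Pseudocode for PLS

Multiplying all losses by $a>0$ multiplies $L,\mu,\sigma,\delta_1$ by $a$ and both sides of every theorem by $a^2$. We may therefore normalize $L$. Here and in Appendix C, take $L=1$ and set
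$$
K=\frac{16\kappa^2}{(1-\delta_2)^2},\quad \epsilon=\frac1{40K},\quad B=\Big\lceil\frac{208}{\epsilon^2}\Big\rceil,\quad \gamma=\frac{\epsilon}{8\sqrt K},\quad \lambda=\frac\gamma{64},\quad \eta^2=\frac{\sigma^2}{nT}.
$$
Let $I$ be the least integer with $(1-\frac1{4K})^I\le\frac1{8K^2}$. Assume $T\ge2I$ and put $T'=\lfloor T/(2I)\rfloor$. The group size $M\ge16K$ is chosen in Appendix C.4. Let $R=\lceil C_R\log M\rceil$, where $C_R$ is a sufficiently large constant.

For $a\ne0$, define
$$
\mathrm{probe}_i(x,a)=\frac{f_i(x+sa)-f_i(x)}{s},\qquad s=\frac{\eta}{\|a\|^2},
$$
and let $\mathrm{probe}_i(x,0)=0$. A probe costs two evaluations and, by smoothness, differs from $\langle\nabla f_i(x),a\rangle$ by at most $\eta$. Nodes also send every message to themselves. Missing or malformed model vectors are replaced by zero.

**Algorithm 1** $\mathrm{Search}_i(x,\pi)$, for a finitely supported distribution $\pi$

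Set $x_0=x$. For $t=0,\dots,R-1$:

1. Let $d_t(y)=(y-x_t)/\|y-x_t\|$, with $d_t(x_t)=0$. Let $\bar d_t$ be the mean of $d_t(y)$ under the distribution proportional to $\pi(y)\exp\big(\lambda\sum_{s<t}\langle\hat u_s,d_s(y)\rangle\big)$.
2. Draw $a_t\sim\mathcal N(0,I_d)$. Set $\hat u_t=-a_t$ if $\mathrm{probe}_i(x_t,a_t)>0$, and $\hat u_t=a_t$ otherwise.
3. Let $x_{t+1}$ be whichever of $x_t$ and $x_t-\mathrm{probe}_i(x_t,\bar d_t)\,\bar d_t$ has the smaller loss.

Return $x_R$.

**Algorithm 2** Cooperative step for the active nodes of a group of at most $M$ nodes

1. Each active node $j$ averages $T'$ stochastic gradients at its model $x_j$ to obtain $\hat g_j$. It sends $z_j=x_j-K\hat g_j$ to the group. For a nonempty subset $S$ of the group, a receiver writes $z_S$ for the mean of the vectors it received from $S$.
2. The next $M^3$ rounds are called slots. Each active node $j$ picks one uniformly. *When its slot arrives*, it draws independent standard Gaussian vectors $a_{j1},\dots,a_{jR}$ and sends the report $(a_{jr},w_{jr})_{r\le R}$, where
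$$w_{jr}=\langle a_{jr},x_j\rangle-K\,\mathrm{probe}_j(x_j,a_{jr}).$$
3. Each active receiver keeps the first well-formed report from each sender. For a set $b$ of $B$ senders with reports, let $t_b$ be their earliest arrival slot, and define
$$\psi_b(y)=\Big(\frac1{BR}\sum_{j\in b}\sum_{r\le R}(\langle a_{jr},y\rangle-w_{jr})^2\Big)^{1/2}.$$
For a family $\mathcal S$ of subsets, let $\mathrm{low}_b(\mathcal S)$ consist of the $\lfloor M^{-6B}|\mathcal S|\rfloor$ members with the smallest scores $\psi_b(z_S)$. Break ties by a fixed rule.
4. For $1\le k\le M$ and $1\le t\le M^3+1$, let $\mathcal S^k_0(t)$ contain all $k$-subsets of the group. For $1\le l\le M$, let
$$\mathcal S^k_{l}(t)=\bigcup_b\mathrm{low}_b\big(\mathcal S^k_{l-1}(t_b)\big),$$
where $b$ ranges over the $B$-sets whose reports all arrived before slot $t$.
5. Receiver $i$ defines $\pi_i$ as follows: choose uniformly a triple $(k,l,t)$ with $\mathcal S_l^k(t)\neq\emptyset$, choose a uniform member $S$ of that family, and output $z_S$.
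6. Node $i$ replaces $x_i$ by $\mathrm{Search}_i(x_i,\pi_i')$, where $\pi_i'$ is the law of $x_i+(y-x_i)/K$ for $y\sim\pi_i$.

**Algorithm 3** PLS

1. Each node runs $\lfloor T/2\rfloor$ steps of self-only SGD with stepsizes $4K/(t+4K)$, $t\ge0$.
2. Partition the nodes into $\lceil n/M\rceil$ fixed groups of size at most $M$. Let $\Lambda=\lceil\log_2M\rceil$. Each node independently picks level $l<\Lambda$ with probability $2^{-l}$, for $l\ge1$, and level $\Lambda$ otherwise.
3. For $l=\Lambda,\dots,1$, run an epoch in each group. All nodes send their models to the group. The nodes of level $l$ become active, run Search with the uniform distribution on the received models, and perform $I$ cooperative steps.
4. All nodes exchange models within their groups and run Search with the uniform distribution on those models.
5. Repeat step 4 over the whole network, and output the results.

Every Search starts from the node's current model and replaces it.

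## B Proofs of the Lower Bounds

### B.1 Two Technical Lemmas

For $m\ge1$ and $r>0$, let $\Pi_{m,r}$ be the law of $\beta=rG/(2\sqrt m)$, with $G\sim\mathcal N(0,I_{2m})$, conditioned on $\|\beta\|\le r$.

**Lemma B.1.** *Suppose a randomized algorithm makes at most $m$ adaptive exact linear measurements of $\beta\sim\Pi_{m,r}$ and outputs $x$. Then $\Pr(\|x-\beta\|\le r/64)\le2\cdot16^{-m}$.*

*Proof.* The conditioning event has probability at least $1/2$ by Markov's inequality. It therefore suffices to prove the bound $16^{-m}$ without conditioning. By Gram–Schmidt and padding, assume that exactly $m$ orthonormal directions are measured. Given the transcript, the remaining component $G'$ of $G$ is a standard Gaussian in dimension $m$. For every $y$ and $s>0$, we have $\mathbb Ee^{-s\|G'-y\|^2}\le(1+2s)^{-m/2}$. Taking $s=512$ gives
$$\Pr(\|G'-y\|\le\sqrt m/32)\le(\sqrt e/32)^m\le16^{-m}.\qquad\square$$

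Until the end of Appendix B.2, assume the hypotheses of Theorem 3.1 and normalize $L=\sqrt\kappa$, $\mu=1/\sqrt\kappa$. Set
$$
\varepsilon=\min\Big\{\frac{1-\kappa^{-1/2}}{12},\frac{\delta_2}{24}\Big\},\qquad N=\Big\lfloor\frac{n-1}{h-1}\Big\rfloor\ge\max\Big\{2,\frac n{2h}\Big\}.
$$

**Lemma B.2.** *Let $z_1,\dots,z_k$ lie in a unit ball centered at zero, with $k\le N$. Let $\rho\in(0,1]$, and let $(J,\beta)$ be random with $\|\beta-z_J\|\le\varepsilon\rho$. A tester adaptively chooses $x_1,\dots,x_{q+1}$ and observes $\langle\beta,x_t\rangle$ for $t\le q$. It* misses *if $\|x_t-z_J\|\ge\rho$ for every $t$. If every randomized tester misses with probability at least $p$, then $\mathrm{Err}(q)\ge cp\rho^2\sigma^2/T$.*

*Proof.* Put $r=\sigma/\sqrt{8\kappa T}$ and multiply $z_1,\dots,z_k,\beta$ by $r$. The radius in the definition of a miss becomes $\rho r$.

*The network.* Choose disjoint groups $G_1,\dots,G_k$ of $h-1$ nodes, none containing node $1$. Every node in $G_j$ follows the protocol with loss $\frac12\|x-z_j\|^2$ and noiseless gradients. The other nodes, except node $1$, are silent. All initial models are zero, and $\mathcal H=\{1\}\cup G_J$.

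*The loss of node 1.* Write $z=z_J$, $\xi=\beta-z$, $y=(x-z)/(\rho r)$, and $\chi(y)=(1-\|y\|^2)_+^2$. Define
$$
f_1(x)=\tfrac12\|x\|^2-\langle\beta,x\rangle+P(x),\qquad P(x)=\chi(y)\langle\xi,x-z\rangle .
$$
The function $P$ is continuously differentiable and vanishes for $\|y\|\ge1$. Its gradient is
$$\nabla P(x)=\chi(y)\xi+\langle\xi,y\rangle\nabla\chi(y).$$
Inside the unit ball, $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le8$. Hence $\|\nabla P\|\le3\|\xi\|$, and $\nabla P$ is Lipschitz with constant $12\|\xi\|/(\rho r)\le12\varepsilon$. By the choice of $\varepsilon$, the loss $f_1$ is $L$-smooth and $\mu$-strongly convex.

Since $\nabla P(z)=\xi$, we can write $\nabla f_1(x)=x-z+E(x)$ with $\|E(x)\|\le12\varepsilon\|x-z\|$. Thus every honest loss is minimized at $z$, and $\nabla F(x)=x-z+E(x)/h$. For every honest $i$,
$$
\|\nabla f_i(x)-\nabla F(x)\|\le\|E(x)\|\le24\varepsilon\|\nabla F(x)\|\le\delta_2\|\nabla F(x)\|.
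$$
Assumptions 2–4 follow, and $Le_i(0)\le L^2r^2/2\le\sigma^2$.

*The gradients of node 1.* A call at $x$ returns $x+2TZ(\nabla f_1(x)-x)$, with a fresh $Z\sim\mathrm{Bernoulli}(1/(2T))$. This is unbiased. Since $\|\nabla f_1(x)-x\|\le\|\beta\|+3\|\xi\|\le2r$, its variance is at most $8Tr^2\le\sigma^2$.

*The reduction.* A tester can simulate the network without knowing $J$. It answers node $1$'s gradient calls by $x$ and its loss calls by $\frac12\|x\|^2-\langle\beta,x\rangle$. Its points are node $1$'s evaluation points followed by that node's output, repeated if necessary. If the tester misses and all $T$ variables $Z$ vanish, the simulated and real executions coincide. These events are independent, so both occur with probability at least $p/2$. In that case $F(\hat x_1)-F^\star\ge\mu\rho^2r^2/2$. Some fixed $(J,\beta)$ attains at least the average error. □

### B.2 Proof of Theorem 3.1

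We establish four bounds and then combine them.

**(i) Dense alternatives.** Let $m=q+1$ and $\rho=1/128$. Take an $\varepsilon\rho$-net $\{z_j\}$ of the unit ball of $\mathbb R^{2m}$ with at most $(384/\varepsilon)^{2m}$ points. Draw $\beta\sim\Pi_{m,1}$, and let $z_J$ be a nearest net point. A point within $\rho$ of $z_J$ is within $1/64$ of $\beta$. Applying Lemma B.1 to each of the tester's $m$ points shows that it misses with probability at least $1-2m16^{-m}\ge7/8$. With $C_1=2\log(384/\varepsilon)$, Lemma B.2 gives
$$
\mathrm{Err}(q)\ge c\sigma^2/T\qquad\text{if }\log N\ge C_1(q+1). \tag{B.1}
$$

**(ii) Orthogonal alternatives.** Let $C_2=\lceil32/\varepsilon^2\rceil$, $k=C_2(q+1)$, and $\rho=1/2$. Let $z_1,\dots,z_k$ be the standard basis of $\mathbb R^k$. Draw $J$ uniformly and, independently, $\xi\sim\mathcal N(0,\nu^2I_k)$ with $\nu^2=\varepsilon^2/(16k)$.

Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of $J$ and the transcript when $\beta=z_J+\xi$ and $\beta=\xi$, respectively. We may assume that the tester's observations are computed from $q$ adaptive orthonormal measurements $a_1,\dots,a_q$. Under $\mathbb P_0$, these are independent of $J$. The chain rule gives
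$$
\mathrm{KL}(\mathbb P_0\|\mathbb P)=\sum_{t=1}^q\frac{\mathbb E_0\langle a_t,z_J\rangle^2}{2\nu^2}=\frac{8q}{\varepsilon^2}.
$$
Each point is within $1/2$ of at most one $z_j$, so $\mathbb P_0(\text{miss})\ge1-(q+1)/k\ge1/2$. Data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P)\ge\mathbb P_0(A)\log(1/\mathbb P(A))-\log2$ for every event $A$. Therefore
$$\mathbb P(\text{miss})\ge\tfrac14e^{-16q/\varepsilon^2}.$$
Also,
$$\Pr(\|\xi\|>\varepsilon/2)=\Pr(\chi_k^2>4k)\le e^{-k/2}\le\tfrac18e^{-16q/\varepsilon^2}.$$
Conditioned on $\|\xi\|\le\varepsilon/2$, every tester thus misses with probability at least $\frac18e^{-C_2q}$. Lemma B.2 gives
$$
\mathrm{Err}(q)\ge ce^{-C_2q}\sigma^2/T\qquad\text{if }N\ge C_2(q+1). \tag{B.2}
$$

**(iii) The statistical limit.** Let the Byzantine nodes be silent. Put $m=hq+1$ and $r^2=\sigma^2/(2\kappa hT)$, and draw $\beta\sim\Pi_{m,r}$. Every honest node starts at zero and has loss $\frac12\|x\|^2-\langle\beta,x\rangle$. Its stochastic gradient is $x-2hTZ\beta$, with a fresh $Z\sim\mathrm{Bernoulli}(1/(2hT))$. This instance is admissible. With probability at least $1/2$, independently of $\beta$, all $hT$ variables $Z$ vanish. The network then sees only $hq$ linear measurements of $\beta$. Lemma B.1 yields
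$$
\mathrm{Err}(q)\ge c\sigma^2/(hT). \tag{B.3}
$$

**(iv) The heterogeneity floor.** Let $d=1$ and $f_1(x)=x^2/2$. Two groups of $h-1$ nodes follow the protocol with losses $\frac12(x-\delta_1)^2$ and $\frac12(x+\delta_1)^2$, and the remaining nodes are silent. Gradients are noiseless, and every node starts at its own minimizer. Either group, together with node $1$, is an admissible honest set. The executions are identical, but the global minimizers $\pm\delta_1(h-1)/h$ are at least $\delta_1$ apart. Hence $\mathrm{Err}(q)\ge c\delta_1^2$.

**Combining the bounds.** In view of (iii) and (iv), it remains to show that
$$\mathrm{Err}(q)\ge c\frac{\sigma^2}{T}\min\Big\{1,\frac nhe^{-C_3q}\Big\},\qquad C_3=C_1+2C_2.$$

- If $\log N\ge C_1(q+1)$, use (B.1).
- If $\log N<C_1(q+1)$ and $N\ge C_2(q+1)$, then $(n/h)e^{-C_3q}\le2Ne^{-C_3q}\le2e^{C_1}e^{-C_2q}$. Use (B.2).
- If $N<C_2(q+1)$, then $\log n\le n/h\le2N<2C_2(q+1)$. Hence $ne^{-C_3q}\le e^{2C_2}$, and (B.3) suffices. □

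### B.3 Proof of Theorem 3.2

Normalize $L=1$ and set
$$
\alpha=\frac{h-1}{n-1},\quad s=\log\frac1\alpha,\quad p=\frac sT,\quad m=Q+\lceil s\rceil+2,\quad r^2=\frac{p\sigma^2}{\pi m}.
$$
Then $\log(n/h)\le s\le\log n$, so $0<p\le1$. Draw $\beta\sim\Pi_{m,r}$. Every node starts at zero and has loss $\frac12\|x\|^2-\langle\beta,x\rangle$.

A gradient call returns $x-Y$. With probability $1-p$, let $Y=0$. Otherwise, let $Y=(r/p)\sqrt{\pi/2}\,\omega$, where $\omega$ has density
$$1+\frac{\|\beta\|}{r}\operatorname{sign}\langle\beta,\omega\rangle$$
with respect to $\mathcal N(0,I_{2m})$. Then $\mathbb E\omega=\sqrt{2/\pi}\,\beta/r$ and $\mathbb E\|\omega\|^2=2m$. Thus $\mathbb EY=\beta$ and $\mathbb E\|Y\|^2=\sigma^2$, and the instance is admissible.

The displayed density is at most $2$. Hence the law $P_\beta$ of $Y$ satisfies $P_\beta\le(1+p)\bar P$ for a probability measure $\bar P$ that does not depend on $\beta$. Since $(1+p)^T\le1/\alpha$, there is a probability measure $P'_\beta$ such that
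$$
\bar P^{\otimes T}=\alpha P_\beta^{\otimes T}+(1-\alpha)P_\beta'. \tag{B.4}
$$
Mark each node $j\ge2$ independently with probability $\alpha$. Node $1$ and the marked nodes draw their $T$ values of $Y$ from $P_\beta^{\otimes T}$. The others draw them from $P'_\beta$. All nodes follow the protocol using these values and the true loss values.

By (B.4), the values drawn by nodes $2,\dots,n$ are independent of $\beta$. If node $1$ also drew from $\bar P^{\otimes T}$, the network would be an algorithm making at most $Q$ linear measurements of $\beta$. Its actual law is at most $\alpha^{-1}\bar P^{\otimes T}$, so Lemma B.1 gives
$$\Pr(\|\hat x_1-\beta\|\le r/64)\le2e^s16^{-m}\le1/4.$$

A binomial variable with integer mean is at least its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). Thus at least $h-1$ nodes are marked with probability at least $1/2$. Consequently, for some fixed $\beta$ and some fixed marking with at least $h-1$ marks, $\|\hat x_1-\beta\|>r/64$ has probability at least $1/4$. Declare node $1$ and $h-1$ marked nodes honest. The behavior of the others is a valid Byzantine strategy. The error is at least $r^2/(8\cdot64^2)$, and
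$$
r^2\ge\frac{\sigma^2}{\pi T}\cdot\frac{s}{Q+s+3}\ge\frac{\sigma^2}{4\pi T}\min\Big\{1,\frac{\log(n/h)}{Q+1}\Big\}.\qquad\square
$$

## C PLS: Proofs

We use the normalization and constants of Appendix A, and put $\zeta=\delta_1^2+\eta^2$.

### C.1 Local Search

The first lemma collects standard consequences of the assumptions; compare Appendix B of Anonymous (2026).

**Lemma C.1.** *For all honest $i,j$ and all $x$,*
$$
e_i(x)/K\le\|\nabla f_i(x)\|^2\le2e_i(x), \tag{C.1}
$$
$$
\|x-x^\star\|^2\le K(e_i(x)+\delta_1^2),\qquad e_i(x)\le K(\|x-x^\star\|^2+\delta_1^2), \tag{C.2}
$$
$$
e_i(x)\le K^2(e_j(x)+2\delta_1^2). \tag{C.3}
$$

*Proof.* Convexity and growth give $e_i\le\|\nabla f_i\|\sqrt{2\kappa e_i}$, so $e_i\le2\kappa\|\nabla f_i\|^2$. Smoothness gives the other half of (C.1). Similarly, $\|x-x^\star\|\le2\kappa\|\nabla F(x)\|$. Assumption 3 gives $(1-\delta_2)\|\nabla F\|\le\|\nabla f_i\|+\delta_1$, and the first part of (C.2) follows. The second follows from $\|\nabla f_i(x)\|\le\|x-x^\star\|+\delta_1$. Combining the two parts proves (C.3). □

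**Lemma C.2.** *Search never increases $e_i$. If $\pi\{y:e_i(y)\le\tau\}\ge M^{-7B}$, then*
$$
\mathbb E\,e_i(\mathrm{Search}_i(x,\pi))\le(1+\epsilon)\tau+C\zeta+e_i(x)/M .
$$

*Proof.* Write $E_t=e_i(x_t)$, which is nonincreasing by construction. Let $b_t$ be the conditional mean of $\hat u_t$ given the past.

*Regret.* We use $e^z\le1+z+z^2e^{|z|}/2$ and $\mathbb E[G^2e^{|G|}]\le8$ for a standard normal $G$. For any $d$ determined by the past with $\|d\|\le1$, these give
$$
\mathbb E\big[e^{\lambda\langle\hat u_t,d\rangle}\mid\text{past}\big]\le e^{\lambda\langle b_t,d\rangle+4\lambda^2}. \tag{C.4}
$$
Let $Z_t=\sum_y\pi(y)\exp(\lambda\sum_{s<t}\langle\hat u_s,d_s(y)\rangle)$. Let $d_t^\circ$ be the mean of $d_t(y)$ under $\pi$ conditioned on $e_i(y)\le\tau$. By (C.4), both
$$
Z_t\,e^{-\lambda\sum_{s<t}\langle b_s,\bar d_s\rangle-4\lambda^2t}\qquad\text{and}\qquad e^{\lambda\sum_{s<t}\langle b_s-\hat u_s,d_s^\circ\rangle-4\lambda^2t}
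$$
are nonnegative supermartingales starting at $1$. With probability at least $1-1/(2M)$, both are at most $4M$ at time $R$. Jensen's inequality gives $\log Z_R\ge-7B\log M+\lambda\sum_{t<R}\langle\hat u_t,d_t^\circ\rangle$. On that event, for $C_R$ large,
$$
\frac1R\sum_{t<R}\langle b_t,d_t^\circ-\bar d_t\rangle\le8\lambda+\frac{7B\log M+2\log(4M)}{\lambda R}\le\frac\gamma4. \tag{C.5}
$$

*Alignment.* Put $C_0=K(16/\gamma)^4$. Suppose that (C.5) holds and
$$E_R>\max\{(1+\epsilon)\tau,\ \delta_1^2,\ C_0\eta^2\}. \tag{C.6}$$
Then every $E_t$ satisfies the same inequality. Let $u_t=-\nabla f_i(x_t)/\|\nabla f_i(x_t)\|$. If $e_i(y)\le\tau$, convexity gives $\langle-\nabla f_i(x_t),y-x_t\rangle\ge\epsilon E_t/2$. Lemma C.1 gives $\|y-x_t\|\le2\sqrt{2KE_t}$ and $\|\nabla f_i(x_t)\|\le\sqrt{2E_t}$. Hence $\langle u_t,d_t^\circ\rangle\ge\gamma$.

With an exact derivative in place of the probe, $b_t$ would equal $\sqrt{2/\pi}\,u_t$. The probe changes the sign with conditional probability at most $\eta/\|\nabla f_i(x_t)\|\le\sqrt{K/C_0}$. By Cauchy–Schwarz,
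$$\|b_t-\sqrt{2/\pi}\,u_t\|\le2(K/C_0)^{1/4}=\gamma/8.$$
Together with (C.5), this yields
$$\frac1R\sum_{t<R}\langle u_t,\bar d_t\rangle\ge\gamma-\sqrt{\pi/2}\cdot\frac\gamma2\ge\frac\gamma4.$$

*Descent.* Let $g=\langle\nabla f_i(x_t),\bar d_t\rangle$, and let $\tilde g$ be its probe. Smoothness and (C.1) give
$$
E_{t+1}\le E_t-\tilde gg+\frac{\tilde g^2}2\le E_t-\frac{g^2}2+\frac{\eta^2}2\le E_t\exp\Big(-\frac{\langle u_t,\bar d_t\rangle^2}{2K}+\frac1{2C_0}\Big).
$$
We have $\sum_t\langle u_t,\bar d_t\rangle^2\ge R\gamma^2/16$ and $C_0\ge32K/\gamma^2$. Thus $E_R\le E_0e^{-R\gamma^2/(64K)}\le E_0/(2M)$ for $C_R$ large.

So whenever (C.5) holds, either (C.6) fails or $E_R\le E_0/(2M)$. The event where (C.5) fails contributes at most $E_0/(2M)$ to the expectation. □

### C.2 Pooling Untrusted Reports

Consider one cooperative step, and let $\mathcal A$ be its set of $k\ge1$ honest active nodes. Define
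$$
v_j=x_j-K\nabla f_j(x_j),\quad \bar v=\frac1k\sum_{j\in\mathcal A}v_j,\quad \bar z=\frac1k\sum_{j\in\mathcal A}z_j,\quad V=\frac1k\sum_{j\in\mathcal A}\|v_j-\bar v\|^2 .
$$
An honest report satisfies $|w_{jr}-\langle a_{jr},v_j\rangle|\le K\eta$. Every honest receiver has $z_{\mathcal A}=\bar z$.

**Lemma C.3.** *Condition on the history through step 1 of Algorithm 2. There is a random variable $D\ge0$ with*
$$\mathbb ED\le104\big(\|\bar z-\bar v\|^2+V/B+BK^2\eta^2\big)$$
*such that, with probability at least $1-1/M$, every $i\in\mathcal A$ has $\pi_i\{y:\|y-\bar v\|^2\le D\}\ge M^{-7B}$.*

*Proof.* Step 5 mixes at most $M^7$ families. If $k<B$, the family $\mathcal S_0^k(1)$ already gives $\pi_i(\bar z)\ge M^{-B-7}$, and we take $D=\|\bar z-\bar v\|^2$. Assume $k\ge B$.

*Representative blocks.* Order $\mathcal A$ by slot, breaking ties at random. This is a uniformly random order, and a tie occurs with probability at most $1/(2M)$. Form $\lfloor k/B\rfloor$ consecutive blocks of size $B$. For a block $b$, let $\bar v_b$ be the mean of its vectors $v_j$, and put
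$$V_b=\frac1B\sum_{j\in b}\|v_j-\bar v_b\|^2,\qquad Y_b=\|\bar v_b-\bar v\|^2+V_b/B.$$
Sampling without replacement gives $\mathbb E\|\bar v_b-\bar v\|^2\le V/B$ and $\mathbb EV_b\le V$. The average $\bar Y$ of the $Y_b$ therefore satisfies $\mathbb E\bar Y\le2V/B$. Define
$$D=24\|\bar z-\bar v\|^2+52\bar Y+24BK^2\eta^2,$$
which has the stated expectation bound. At least half of the blocks have $Y_b\le2\bar Y$. List these in order as $b_1,\dots,b_\ell$, where $\ell\ge k/(4B)$. From now on, condition on honest slots without ties.

*The true subset is discarded.* Fix a receiver. Let $t_l$ be the first slot of $b_l$, put $t_{\ell+1}=M^3+1$, and write $\mathcal F_l=\mathcal S^k_{l-1}(t_l)$. There are at most $M^B$ choices of $b$ in step 4. By induction, whatever the Byzantine nodes send,
$$|\mathcal S_l^k(t)|\le M^{k-5Bl}.$$
Hence $\mathcal F_{\ell+1}$ is empty. On the other hand, $\mathcal A\in\mathcal F_1$ and $\mathrm{low}_{b_l}(\mathcal F_l)\subseteq\mathcal F_{l+1}$. So for some $l\le\ell$, we have $\mathcal A\in\mathcal F_l\setminus\mathrm{low}_{b_l}(\mathcal F_l)$. Counting $\mathcal A$ itself, this gives
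$$
\big|\{S\in\mathcal F_l:\psi_{b_l}(z_S)\le\psi_{b_l}(\bar z)\}\big|>M^{-6B}|\mathcal F_l|. \tag{C.7}
$$

*Most scores are accurate.* For an honest block $b$, define
$$\phi_b(y)^2=\frac1B\sum_{j\in b}\|y-v_j\|^2=\|y-\bar v_b\|^2+V_b.$$
Call $y$ *accurate* for $b$ if $|\psi_b(y)-\phi_b(y)|\le\phi_b(y)/B+K\eta$. Apply $\Pr(|\chi_R^2/R-1|>1/B)\le2e^{-R/(8B^2)}$ to each sender, and use the triangle inequality for the probe errors. A fixed $y$ is then inaccurate with probability at most $p=2Be^{-R/(8B^2)}$.

The family $\mathcal F_l$ and its vectors $z_S$ are determined before slot $t_l$. The Gaussian vectors of $b_l$ are drawn at or after that slot. By Markov's inequality, the fraction of inaccurate members of $\mathcal F_l$ exceeds $M^{-6B}/2$ with probability at most $2pM^{6B}$. Also, $\bar z$ is inaccurate with probability at most $p$. A union bound over receivers and blocks costs at most $3pM^{6B+2}\le1/(2M)$ for $C_R$ large. Assume that none of these events occurs.

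*Accurate low scores imply proximity.* Take $b=b_l$ from (C.7). At least a fraction $M^{-6B}/2$ of $\mathcal F_l$ gives accurate points $y$ with $\psi_b(y)\le\psi_b(\bar z)$. Since $B\ge3$, each such point satisfies
$$\phi_b(y)\le(1+3/B)\phi_b(\bar z)+3K\eta.$$
Young's inequality with parameter $1/B$ gives
$$\phi_b(y)^2\le(1+13/B)\phi_b(\bar z)^2+12BK^2\eta^2.$$
Subtracting $V_b$, we obtain $\|y-\bar v_b\|^2\le6\|\bar z-\bar v_b\|^2+13V_b/B+12BK^2\eta^2$. Therefore
$$\|y-\bar v\|^2\le24\|\bar z-\bar v\|^2+26Y_b+24BK^2\eta^2\le D.$$
These points have $\pi_i$-mass at least $M^{-6B-7}/2\ge M^{-7B}$. □

### C.3 Contraction of a Cooperative Step

**Lemma C.4.** *Let $\Phi$ and $\Phi^+$ be the averages of $e_j(x_j)$ over $\mathcal A$ before and after a cooperative step. Conditionally on the past,*
$$
\mathbb E\Phi^+\le\Big(1-\frac1{4K}\Big)\Phi+C\Big(\frac{\sigma^2}{kT'}+\zeta\Big).
$$

*Proof.* By smoothness, $e_j(x_j+(y-x_j)/K)\le U_j(y)$, where
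$$
\begin{aligned}
U_j(y)&=e_j(x_j)+\frac{\langle\nabla f_j(x_j),y-x_j\rangle}{K}+\frac{\|y-x_j\|^2}{2K^2}\\
&=\Big[e_j(x_j)-\tfrac12\|\nabla f_j(x_j)\|^2\Big]+\frac{\|y-v_j\|^2}{2K^2}.
\end{aligned}
$$
The bracket is nonnegative by (C.1). The average of the $U_j$ is minimized at $\bar v$, and its minimum $\bar U$ satisfies $V\le2K^2\bar U$. Convexity and (C.2) give
$$U_j(x^\star)\le\Big(1-\frac1K\Big)e_j(x_j)+\frac{e_j(x^\star)}K+\frac{e_j(x_j)+\delta_1^2}{2K}\le\Big(1-\frac1{2K}\Big)e_j(x_j)+2\delta_1^2.$$
Hence $\bar U\le(1-\frac1{2K})\Phi+2\delta_1^2$.

If $\|y-\bar v\|^2\le D$, Young's inequality gives $U_j(y)\le(1+\epsilon)U_j(\bar v)+D/(\epsilon K^2)$. On the event of Lemma C.3, apply Lemma C.2 with this value of $\tau$. Off that event, Search still does not increase any loss. Thus
$$
\mathbb E\Phi^+\le(1+\epsilon)\Big((1+\epsilon)\bar U+\frac{\mathbb ED}{\epsilon K^2}\Big)+\frac{2\Phi}M+C\zeta .
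$$
Assumption 1 gives $\mathbb E\|\bar z-\bar v\|^2\le K^2\sigma^2/(kT')$. By Lemma C.3 and the choice of $B$,
$$
\frac{\mathbb ED}{\epsilon K^2}\le\frac{104}\epsilon\Big(\frac{\sigma^2}{kT'}+\frac{2\bar U}B+B\eta^2\Big)\le\epsilon\bar U+C\Big(\frac{\sigma^2}{kT'}+\zeta\Big).
$$
Finally, $(1+\epsilon)(1+2\epsilon)\le1+\frac1{8K}$ and $\frac2M\le\frac1{8K}$, which proves the claim. □

### C.4 Proof of Theorem 4.1

**Budgets.** Each node is active in one epoch. It uses at most $\lfloor T/2\rfloor+IT'\le T$ gradients, runs Search $I+3$ times, and sends $I$ reports. It therefore makes at most $C_4\log M$ evaluations, for a constant $C_4$.

Let $M_0=\lceil16K\rceil$. Choose $M$ as the largest positive integer at most $\max\{n,M_0\}$ with $C_4\log M\le q$. Then
$$n/M\le1+2ne^{-q/C_4}. \tag{C.8}$$
If $M<M_0$, PLS stops after its first step. In all cases, the number of rounds is $\mathcal O(n^3\log n)$.

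**Warm start.** Let $E_t$ be the expected local gap after $t$ SGD steps, and put $s=t+4K$. Smoothness and (C.1) give
$$E_{t+1}\le(1-2/s)E_t+8K^2\sigma^2/s^2.$$
By induction, $E_t\le\max\{4K\Delta,8K^2\sigma^2\}/s$. Thus each expected gap after step 1 is at most $W=C(\sigma^2+\Delta)/T$, where we take $C\ge1$. No later operation increases a node's gap. We claim that
$$
\mathbb Ee_i(\hat x_i)\le C\Big(W\,\frac{1+n/M}{h}+\zeta\Big). \tag{C.9}
$$
If $M<M_0$ or $M<n/h$, this follows from the warm start. Assume otherwise.

**Epochs within a group.** Consider a group with $g\ge1$ honest nodes, of which $k_l$ have level $l$. Let $X_l$ be the minimum of $e_j(x_j)$ over its honest nodes after epoch $l$. Let $X_{\Lambda+1}$ be this minimum after the warm start. First condition on the levels.

Suppose $k_l\ge1$. The model attaining $X_{l+1}$ has mass at least $1/M$ in each active node's first Search. By (C.3) and Lemma C.2, the expected average active gap after that Search is at most
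$$2K^2\,\mathbb EX_{l+1}+W/M+C\zeta.$$
Applying Lemma C.4 $I$ times gives
$$
\mathbb EX_l\le\frac14\mathbb EX_{l+1}+C\Big(\frac W{k_l+1}+\zeta\Big).
$$
This also holds for $k_l=0$, because $\mathbb EX_l\le W$.

The count $k_l$ is binomial with $g$ trials and success probability at least $2^{-l}$. Hence $\mathbb E[1/(k_l+1)]\le2^l/g$. Averaging over the levels and unrolling the recursion gives
$$
\mathbb EX_1\le4^{-\Lambda}W+C\sum_{l=1}^\Lambda4^{1-l}\Big(\frac{2^lW}g+\zeta\Big)\le C\Big(\frac Wg+\zeta\Big).
$$
By (C.3) and Lemma C.2 again, every honest node of the group has expected gap at most $C(W/g+\zeta)$ after step 4.

**The final exchange.** Let $\bar\Phi$ be the average gap over all honest nodes after step 4. Summing the preceding bound over the groups gives
$$\mathbb E\bar\Phi\le C\big(W\lceil n/M\rceil/h+\zeta\big).$$
At least $h/2$ honest nodes have gap at most $2\bar\Phi$. In step 5, their models have mass at least $h/(2n)\ge M^{-2}$ at every receiver. Apply Lemma C.2 with $\tau=2K^2(\bar\Phi+\delta_1^2)$, and use $W/M\le Wn/(Mh)$. This proves (C.9).

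Finally, smoothness and (C.2) give $F(x)-F^\star\le\frac K2(e_i(x)+\delta_1^2)$. Combining this with (C.8), (C.9), $\mathbb Ee_i(\hat x_i)\le W$, and $\eta^2\le W/h$ proves (4.1). □
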